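# Learning Probabilistic Automata from Positive Samples against Any Given Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient algorithms for learning finite-state sources from positive samples rely on conditions such as determinism and distinguishability of the states. We show that no such condition is needed if an error counts only when a given critic can detect it. A critic reads the hypothesis and returns statistical tests. Suppose that strings of length $\ell$ come from any $n$-state probabilistic automaton, deterministic or not, mixed with a fraction $\alpha\le 1/2$ of arbitrary strings. We find a model against which the critic's tests have advantage at most $\alpha+\epsilon$, in polynomial time given black-box access to the critic and its tests. The model is a circuit rather than an automaton, and its size bound does not depend on the critic. It follows that, without noise, a class of probabilistic automata is efficiently learnable exactly when explicit hypotheses can be efficiently tested against it. The main step is a polynomial algorithm that replaces any black-box language model by a small one, with almost no increase in log loss on the finite-state part of the data.

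## 1 Introduction

Clark and Thollard (2004a) proved that regular languages can be learned from positive samples generated by a probabilistic deterministic finite automaton (PDFA). They identified two weaknesses in their result. The bound depends on the size of a deterministic automaton, which may be exponentially larger than a nondeterministic one. It also depends on the distinguishability of the states, which may be exponentially small. They judged both to be unavoidable. The main obstacle is that very simple automata can generate noisy parities (Kearns et al., 1994).

That obstacle has a curious feature. If noisy parity is hard, a learner that ignores the parity makes an error which no efficient observer of the data can notice. We therefore ask whether every failure to learn a finite-state source is of this kind. Could there be automata for which bad hypotheses are easy to expose, but good ones are hard to find?

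We prove that there are none. Given a procedure for criticising hypotheses, we construct a hypothesis that survives it, with polynomial overhead. The target may be any nondeterministic probabilistic automaton. There is no distinguishability or spectral parameter. Up to half of the data may come from an arbitrary source, at an additive cost that cannot be reduced. If the critic is an efficient program, the whole procedure is efficient and uses only the samples.

This also identifies what distinguishability was needed for. It is one way of making wrong hypotheses detectable, and we show that efficient detectability is both necessary and sufficient for efficient learning, for every class of probabilistic automata.

Section 2 motivates the criterion and relates it to earlier work. Section 3 fixes notation. The results and algorithms are in Section 4 and the proofs in Section 5. Section 6 examines the limitations.

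## 2 Appropriateness

A criterion for learning from positive data must penalise over-generalisation. Clark and Thollard forbid it outright, and mention a penalty on negative examples as an alternative. We let a critic supply the penalty. It might look for agreement errors, run a parser, train a classifier, or search the hypothesis for weaknesses.

The critic must be allowed to read the hypothesis. Otherwise a learner could pass by memorising a large sample. Our critic has the complete description, so it can compute the probability assigned to any string, and will notice memorisation at once. Its tests may be far more expensive than the hypothesis, and may call the hypothesis as a subroutine.

This separates our problem from the usual constructions of indistinguishable models (Trevisan et al., 2009; Dwork et al., 2021), and from boosting a generator with discriminators (Grover and Ermon, 2018; Alvarez-Melis et al., 2022). There each successful test is built into the next hypothesis. When tests call the hypothesis, the cost can multiply in every round. We use the same reweighting step, but then remove the test from the hypothesis. This is where the finite-state assumption is needed. The general question of whether computational indistinguishability enlarges what can be learned is raised in a recent preprint (arXiv:2612.08432).

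For PDFAs, state merging works under distinguishability (Ron et al., 1995; Clark and Thollard, 2004b). Guttman et al. (2005) extended it by using other two-sample tests to compare states. Their reduction is a precursor of our Corollary 1, but state merging requires determinism. For hidden Markov models there are efficient algorithms under conditions on singular values (Mossel and Roch, 2005; Hsu et al., 2012).

The closest work uses conditional queries, in which the learner chooses a prefix and receives a continuation from the target (Kakade et al., 2023). Liu and Moitra (2024) proved that every low-rank distribution is learnable from such queries in polynomial time. We borrow their idea of controlling the state of the hypothesis by an entropy-like projection after every letter. Their oracle must describe the target. In our Theorem 2 the oracle is an arbitrary model, which may have high rank and be far from the target. Their learning guarantee is recovered by using conditional queries to build an accurate oracle.

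## 3 Preliminaries

The alphabet $\Sigma$ has $a\ge2$ letters, and $\lambda$ is the empty string. We consider distributions on $\Sigma^\ell$. A *cut* $t\in\{0,\dots,\ell\}$ divides a string into a prefix $u$ of length $t$ and a suffix $s$. Logarithms are natural unless marked. We write $z_+=\max(z,0)$ and $z_-=\max(-z,0)$.

A *probabilistic automaton* with $n$ states consists of an initial distribution $\iota$ and non-negative $n\times n$ matrices $A_\sigma$ whose sum is stochastic. It generates
$$P(x)=\iota A_{x_1}\cdots A_{x_\ell}\mathbf 1 .$$
An automaton that halts is put in this form by adding a state that repeats a final symbol, and choosing $\ell$ so that few strings are truncated. At every cut the matrix $(P(us))_{u,s}$ has rank at most $n$. We then say that $P$ has *rank* at most $n$. This is the only property of automata that we use.

A *model* $Q$ returns, for every prefix $u$, a rational distribution $Q(\cdot\mid u)$ on the next letter. It thus defines a distribution on $\Sigma^\ell$ that can be sampled and evaluated. A model is *explicit* if it is given as a circuit without oracle calls.

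Let $S$ be the distribution of the data.

**Definition 1** *A test is a function $D:\Sigma^\ell\to[0,1]$. Its advantage against $Q$ is $|E_SD-E_QD|$. A critic is any procedure that receives an explicit model and returns a finite list of tests, as black boxes.*

A critic may be randomised, remember earlier calls, and know the target. A call to a black box is charged the length of its input and output.

Unmarked expectations $E$ over a prefix or a suffix are taken under the corresponding marginal of $S$. A *kernel* at cut $t$ is a function $A(u,s)$. We write $\langle A,A'\rangle$ for the expectation of $AA'$ when $u$ and $s$ are drawn *independently* from these marginals, and $\|A\|$ for the associated norm. A kernel acts as an operator by
$$(Af)(u)=E_s[A(u,s)f(s)],\qquad (A^*g)(s)=E_u[g(u)A(u,s)],$$
and its operator norm satisfies $\|A\|_{op}\le\|A\|$.

An *array* has one kernel for each cut. Inner products of arrays are summed over the cuts, and a single kernel is treated as an array that vanishes at the other cuts.

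Write $g\otimes f$ for the kernel $g(u)f(s)$. An *expansion* of an array is a sum $\sum_j b_j\,g_j\otimes f_j$ with $|g_j|,|f_j|\le1$. Its *weight* is $\sum_j|b_j|$, which bounds both the norm and the values of the array. The values of the $g_j$ and $f_j$ on the prefixes and suffixes of a string are the *features* of that string.

Suppose that $P$ has rank at most $n$ and that $P\le S/\rho$ pointwise. Put $d=\lceil n/\rho\rceil$. Let $k_t(u,s)$ be $P(us)$ divided by the product of the two marginals of $S$, or zero if that product vanishes. Let $k$ be the array of these kernels. Each $k_t$ has rank at most $n$. It has operator norm at most $1/\rho$, since $|E_P[gf]|\le\rho^{-1}E_S|gf|\le\rho^{-1}\|g\|\|f\|$. Its singular values therefore sum to at most $d$. Hence, for every kernel $A$ at cut $t$,
$$E_PA=\langle k_t,A\rangle,\qquad |\langle k_t,A\rangle|\le d\|A\|_{op},\qquad \|k_t\|\le d. \tag{1}$$

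## 4 Algorithm

Our main result is the following.

**Theorem 1** *Let $S=(1-\alpha)P+\alpha S'$, where $P$ is a distribution on $\Sigma^\ell$ of rank at most $n$, $S'$ is arbitrary and $0\le\alpha\le1/2$. Given $n,\alpha,\epsilon,\delta$, samples from $S$ and access to any critic, the algorithm LearnPFA returns an explicit model $Q$. With probability at least $1-\delta$, the critic has been called on $Q$ and every test it returned has advantage at most $\alpha+\epsilon$.*

*The critic is called $O(\ell\epsilon^{-2}\log a)$ times. The time and the number of samples are polynomial in $n,\ell,a,1/\epsilon,\log(1/\delta)$ and the lengths of the black-box answers. The size of $Q$ is bounded by a polynomial in $n,\ell,a,1/\epsilon,\log(1/\delta)$ alone.*

It rests on a result in which $S$ is arbitrary and $P$ is any low-rank component of it.

**Theorem 2** *Let $P$ have rank at most $n$, with $P\le S/\rho$. Given $n,\rho,\epsilon,\delta$, samples from $S$ and any black-box model $M$, the algorithm Distil returns an explicit model $Q$ such that, with probability at least $1-\delta$,*
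$$KL(P\|Q)\le KL(P\|M)+\epsilon .$$
*The number of samples, the number of calls to $M$ and the size of $Q$ are polynomial in $n,1/\rho,\ell,a,1/\epsilon,\log(1/\delta)$. The time is polynomial in these and the lengths of the answers of $M$.*

We give two consequences for noise-free data. Let $\mathcal C$ be a class of distributions, each with its parameters $n,\ell,a$.

- $\mathcal C$ is *learnable* if an algorithm polynomial in $n,\ell,a,1/\epsilon$, given samples from a member, returns with probability at least $9/10$ an explicit model within variational distance $\epsilon$ of it.
- $\mathcal C$ is *testable* if there is an algorithm that takes any explicit model $Q$ and a number of samples polynomial in $n,\ell,a,1/\epsilon$, and runs in time polynomial in these and the size of $Q$. With probability at least $2/3$ it must accept if the samples come from $Q$, and reject if they come from a member of $\mathcal C$ at distance more than $\epsilon$ from $Q$.

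**Corollary 1** *A class of distributions generated by probabilistic automata is learnable if and only if it is testable.*

The second consequence concerns languages. The critic is now shown a circuit for a language $H\subseteq\Sigma^\ell$. It replies with a membership test for some set $B$ of ungrammatical strings, that is, strings outside the support of $P$.

**Corollary 2** *For any $P$ of rank at most $n$ and any such critic, we can find from samples of $P$, in polynomial time as in Theorem 1 and with probability at least $1-\delta$, a language $H$ with $P(H)\ge1-\epsilon$ for which the critic's reply satisfies $|B\cap H|\le\epsilon|H|$.*

We now define Distil. We may assume that $1/\epsilon$ is an integer. Set
$$\gamma=\frac{\epsilon}{18a\ell},\quad C=\frac{d^2}{\gamma^5},\quad \beta=\frac{\gamma^2}{6C},\quad m=\Big(\frac{d}{\beta\gamma}\Big)^2,\quad K=\frac{4m}{\gamma},\quad W=\frac{8a\ell KC}{\gamma}.$$
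The number of iterations $N$ is a fourth power, fixed in Section 5.2. The remaining parameters are
$$\eta=N^{-3/4},\qquad \Lambda=\eta NW,\qquad \tau=\frac{\gamma^2\beta^2}{20adm^2K\Lambda}.$$

Distil keeps an estimate $r$ of the array $k$, as an expansion, starting from $r=0$. Each iteration builds a model $Q_r$, draws a random array $\Phi$, and replaces $r$ by $r-\eta\Phi$. The output is the uniform mixture of the $N$ models.

**Building the model.** Computing features requires calls to $M$, so the model cannot compute them on its input. It stores the features of some sample strings instead. It summarises the prefix $u$ read so far by a signed weighting $g_u$ of the prefixes of the same length $t$. Then $r_t^*g_u$ serves as a predicted density for the suffix.

To read a letter $\sigma$ we restrict the weighting, writing $g^\sigma(u'\sigma')=g(u')\mathbf 1[\sigma'=\sigma]$. Repeatedly renormalising would make the weights grow exponentially, so after each letter we choose a new bounded weighting.

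Precisely, for each prefix $u$ of length $t$ the model computes a number $p_u$, a function $g_u$ on prefixes, and functions $q_u,y_u$ on suffixes. From these it defines
$$v_u=\frac{(q_u)_+}{p_u}+\gamma,\qquad w_u=\max(y_u,\beta v_u),\qquad T_u=1-\frac{v_u}{w_u}.$$
Here $v_u$ is the prediction before the new weighting is chosen, and $w_u$ is the prediction afterwards. Note that $T_u\le1$ and $|\beta T_u|\le1$. We require the following.

(a) $q_\lambda=r_0(\lambda,\cdot)$, and $|q_{u\sigma}-r_{t+1}^*g_u^\sigma|\le\tau$ everywhere.

(b) $\gamma\le p_u-E(q_u)_+\le2\gamma$.

(c) $|g_u|\le K$ and $|y_u-r_t^*g_u|\le\tau$ everywhere, and
$$E[y_uT_u]+K\,E|r_tT_u|\le\gamma. \tag{2}$$

(d) For prefixes $u,u'$ of equal length, an estimate $G(u,u')$ within $\tau$ of $\beta^2E[T_uT_{u'}]$ is available.

The appendix gives the procedure that achieves this. The model is
$$Q_r(\sigma\mid u)=p_{u\sigma}/\bar p_u,\qquad \bar p_u=\sum_{\sigma'}p_{u\sigma'}.$$

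**Drawing the correction.** We first define a capped likelihood ratio between $M$ and the model. Put $R_x=1$ when $|x|=\ell$. Working backwards, put
$$F_u(\sigma s)=\frac{M(\sigma\mid u)}{p_{u\sigma}}R_{u\sigma}(s),\qquad R_u=\min\Big(C,\ \frac{w_u}{v_u}F_u\Big).$$
Thus $0\le F_u\le C/\gamma$.

For $|u|=t<\ell$ and a function $F$ on suffixes, write $F^\sigma(s)=F(\sigma s)$ and define the array
$$\Gamma[u,F]=g_u\otimes F-\sum_\sigma g_u^\sigma\otimes F^\sigma .$$
The first term is at cut $t$ and the others are at cut $t+1$. Both parts describe the same function of a complete string, so (1) gives
$$\langle k,\Gamma[u,F]\rangle=0. \tag{3}$$
The quantity $\langle r,\Gamma[u,F]\rangle$ therefore measures an inconsistency of $r$ between adjacent cuts.

For each $t<\ell$ we draw three arrays.

1. Draw a prefix of length $t$ from $S$ and extend it using $M$. Let $U_j$ be the first $j$ letters of the result. Put $\Psi_t=\sum_{j=t}^{\ell-1}\Gamma[U_j,F_{U_j}]$.

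2. Draw a prefix $U$ of length $t$ from $S$, and let $I_U(\sigma s)=\mathbf 1[q_{U\sigma}(s)>0]$. Put $\Xi_t=\Gamma[U,I_U]$ if $\bar p_U>1+4a\gamma$, and $\Xi_t=0$ otherwise.

3. Draw independent prefixes $u_1,\dots,u_m$ of length $t$ from $S$. Put $\Theta_t=\sum_{j=1}^m c_j\otimes T_{u_j}$, where
$$c_j(u)=G(u,u_j)-\sum_{i<j}c_i(u)G(u_i,u_j).$$

Finally, with $I=\mathbf 1[q_\lambda>0]$ and the first term at cut $0$, the correction is
$$\Phi=1\otimes\Big(I-\frac{R_\lambda}{p_\lambda}\Big)+\Psi_0+\sum_{t<\ell}\Big(\frac\gamma2\Psi_t-d\,\Xi_t+\Theta_t\Big). \tag{4}$$
Lemma 2 below gives $|c_j|\le2$. Adding up the terms then shows that (4) is an expansion of weight at most $W$. Before the update we clip its normalised factors to $[-1,1]$ and round them as described in Section 5.2. Thus $r$ always has weight at most $\Lambda$.

**The outer algorithm.** LearnPFA starts with the uniform model. In each round it submits the current model $Q$ to the critic, and estimates $E_SD-E_QD$ to within $\epsilon/4$ for every returned test. If all the estimates have absolute value at most $\alpha+3\epsilon/4$, it returns $Q$.

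Otherwise it takes an offending test, replacing $D$ by $1-D$ if the estimate is negative. Let $\theta=\epsilon/2$ and
$$V(u)=E_Q[1+\theta D\mid u].$$
When $V(u)$ is first needed it is estimated by sampling continuations from $Q$, and the estimate $\hat V(u)\in[1,2]$ is stored. This defines a black-box model
$$M(\sigma\mid u)\propto Q(\sigma\mid u)\hat V(u\sigma).$$
The next hypothesis is the result of running Distil on $M$, with $\rho=1/2$ and accuracy $\theta^2/8$.

## 5 Proof

We use two technical lemmas, both proved in the appendix. The symbol $\mathbb E$ denotes expectation over the draws that define $\Phi$.

**Lemma 1** *Let $r$ have an expansion of weight at most $\Lambda$ with polynomially many terms. From polynomially many samples, together with their features, we can construct a deterministic polynomial-time procedure that, with probability at least $1-\delta'$, satisfies (a)–(d) for all prefixes simultaneously. It represents $q_u$ and $y_u$ as linear forms in the suffix features, and $g_u$ as a linear combination of signs of linear forms in the prefix features. It computes no features of its input. The polynomials depend on $\delta'$ only through $\log(1/\delta')$.*

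We call an iteration *good* if (a)–(d) hold.

**Lemma 2** *In a good iteration $|c_j|\le2$, and the kernel $T(u,s)=T_u(s)$ at cut $t$ satisfies $\|T-\mathbb E\Theta_t\|_{op}\le2\gamma/d$.*

### 5.1 Approximately Correct

We may assume that $M$ is positive on the support of $P$, since otherwise Theorem 2 is trivial. For a random array $A$ write $\Delta(A)=\mathbb E\langle r-k,A\rangle$. The next lemma says that whenever $Q_r$ is appreciably worse than $M$, the correction moves $r$ towards $k$ on average.

**Lemma 3** *In a good iteration, $E_P\log(M/Q_r)\le\epsilon/2+\Delta(\Phi)$.*

*Proof.* By (b), $Ev_u\le1+\gamma$. Considering the two signs of $y_u$ separately gives
$$y_uT_u\ge(y_u)_+-v_u+(1/\beta-1)(y_u)_- .$$
Substituting in (2) yields
$$E(y_u)_++(1/\beta-1)E(y_u)_-+K\,E|r_tT_u|\le1+2\gamma .$$
Each term on the left is non-negative, so in particular $E(y_u)_-\le3\beta$. Since $w_u-y_u\le\beta v_u+(y_u)_-$, we obtain
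$$E(y_u)_+\le1+2\gamma,\qquad E(w_u-y_u)\le5\beta,\qquad E|r_tT_u|\le2/K. \tag{5}$$

Now fix $x=us$ in the support of $P$, with $|u|=t<\ell$. Let $\mathcal A_t$ be the event that $R_u(s)=C$. We claim that
$$\log R_u(s)\ge T_u(s)+\log F_u(s)-\gamma^{-1}\mathbf 1_{\mathcal A_t}.$$
Outside $\mathcal A_t$ this follows from $\log(w_u/v_u)\ge1-v_u/w_u$. On $\mathcal A_t$ it follows from $T_u\le1$, $F_u\le C/\gamma$ and $1+\log(1/\gamma)\le1/\gamma$.

Substitute the definition of $F_u$, use $p_{u\sigma}=Q_r(\sigma\mid u)\bar p_u$, and sum over $t$. The terms $\log R$ telescope, leaving
$$\log\frac{M(x)}{Q_r(x)}\le\log R_\lambda(x)+\sum_{t<\ell}\Big(\gamma^{-1}\mathbf 1_{\mathcal A_t}+\log\bar p_u-T_u(s)\Big), \tag{6}$$
where $x=us$ is cut at $t$ in the $t$-th summand. We will bound the expectation of each of the four kinds of term.

*A preliminary bound.* Let $Z(u)=E[v_uR_u]$. For $|u|=t<\ell$, using (5) and (c),
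$$Z(u)\le E[w_uF_u]\le\langle r_t,g_u\otimes F_u\rangle+(5\beta+\tau)C/\gamma .$$
By (a), and since $q_{u\sigma}/p_{u\sigma}\le v_{u\sigma}$,
$$\langle r_{t+1},g_u^\sigma\otimes F_u^\sigma\rangle\le M(\sigma\mid u)Z(u\sigma)+\tau C/\gamma .$$
We have $(a+1)\tau\le\beta$ and $6\beta C/\gamma=\gamma$. Combining the two inequalities with (3) gives
$$Z(u)\le\sum_\sigma M(\sigma\mid u)Z(u\sigma)+\langle r-k,\Gamma[u,F_u]\rangle+\gamma .$$
For complete strings $Z\le1+\gamma$. The coefficients $M(\sigma\mid u)$ sum to one, so errors add along a path drawn from $M$. Iterating, and averaging over prefixes of length $t$ from $S$,
$$E_uZ(u)\le1+(\ell+1)\gamma+\Delta(\Psi_t). \tag{7}$$

*The initial term.* By (b) and $\langle k_0,1\otimes I\rangle\le1$,
$$\log p_\lambda\le E[q_\lambda I]+2\gamma-1\le2\gamma+\Delta(1\otimes I).$$
Also
$$E_PR_\lambda/p_\lambda=E[q_\lambda R_\lambda]/p_\lambda-\Delta(1\otimes R_\lambda/p_\lambda),$$
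and the first term on the right is at most $Z(\lambda)$. Since $\log R_\lambda\le\log p_\lambda+R_\lambda/p_\lambda-1$, inequality (7) gives
$$E_P\log R_\lambda\le(\ell+3)\gamma+\Delta\big(1\otimes(I-R_\lambda/p_\lambda)+\Psi_0\big). \tag{8}$$

*The cap.* As $v_u\ge\gamma$, the event $\mathcal A_t$ has probability at most $E_uZ(u)/(\gamma C)$ when prefix and suffix are independent. By (1) and the choice of $C$,
$$\gamma^{-1}P(\mathcal A_t)\le\gamma\sqrt{E_uZ(u)}\le\frac\gamma2\big(1+E_uZ(u)\big)\le2\gamma+\frac\gamma2\Delta(\Psi_t). \tag{9}$$

*The normalisation.* By (b), (a) and (3), and then (c) and (5),
$$\begin{aligned}
\bar p_u&\le\sum_\sigma\langle r_{t+1},g_u^\sigma\otimes I_u^\sigma\rangle+a\tau+2a\gamma\\
&=\langle r_t,g_u\otimes I_u\rangle-\langle r-k,\Gamma[u,I_u]\rangle+a\tau+2a\gamma\\
&\le1+4a\gamma-\langle r-k,\Gamma[u,I_u]\rangle .
\end{aligned}$$
Hence $E_u(\bar p_u-1-4a\gamma)_+\le-\Delta(\Xi_t)$. Since $P\le dS$,
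$$E_P\log\bar p_u\le4a\gamma-d\,\Delta(\Xi_t). \tag{10}$$

*The change of weighting.* By (5) and $|c_j|\le2$, we have $|\langle r,\Theta_t\rangle|\le4m/K=\gamma$. Lemma 2 and (1) now give
$$-E_PT=-\langle k_t,T\rangle\le2\gamma-\mathbb E\langle k,\Theta_t\rangle\le3\gamma+\Delta(\Theta_t). \tag{11}$$

Insert (8)–(11) in the expectation of (6). The terms involving $\Delta$ sum to $\Delta(\Phi)$. The others sum to $(6\ell+3+4a\ell)\gamma\le9a\ell\gamma=\epsilon/2$. ∎

### 5.2 Probably Correct

We first prove the guarantee of Theorem 2. Use fresh samples in each iteration and take $\delta'=\delta/(2N)$ in Lemma 1. All iterations are then good with probability at least $1-\delta/2$.

Let $r^i$ be the estimate at the start of iteration $i$. Throughout,
$$\|r^i-k\|\le Y:=\Lambda+d\sqrt{\ell+1}.$$
Let $\tilde\Phi^i$ be the clipped and rounded correction. We round finely enough that $\|\tilde\Phi^i-\Phi^i\|\le\epsilon/(4Y)$ in a good iteration.

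We use the standard analysis of online gradient descent (Zinkevich, 2003). From
$$\|r^{i+1}-k\|^2\le\|r^i-k\|^2-2\eta\langle r^i-k,\tilde\Phi^i\rangle+\eta^2W^2$$
and $\|k\|^2\le(\ell+1)d^2$ we obtain
$$\frac1N\sum_i\langle r^i-k,\tilde\Phi^i\rangle\le\frac{(\ell+1)d^2}{2N^{1/4}}+\frac{W^2}{2N^{3/4}}. \tag{12}$$
Each summand has absolute value at most $YW$. By Azuma's inequality, with probability at least $1-\delta/2$ the average of their conditional expectations exceeds the left side of (12) by at most
$$2YW\sqrt{2\log(2/\delta)/N}. \tag{13}$$
Now $Y=N^{1/4}W+d\sqrt{\ell+1}$, and $W$ does not depend on $N$. We can therefore fix a polynomial $N$ for which (13) and the right side of (12) sum to at most $\epsilon/4$.

Allowing for the rounding, the average of $\Delta(\Phi)$ over the iterations is at most $\epsilon/2$. By Lemma 3 the average of $E_P\log(M/Q_{r^i})$ is at most $\epsilon$. By concavity of the logarithm the mixture $Q$ satisfies $E_P\log(M/Q)\le\epsilon$, as required.

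We turn to Theorem 1. Note that $P\le2S$, and that $|E_SD-E_PD|\le\alpha$ for every test. Suppose that the estimates of the advantages are accurate. If LearnPFA stops, every returned test has advantage at most $\alpha+\epsilon$. If it continues, the selected test satisfies $E_PD-E_QD>\theta$.

In the latter case let $M^\circ=Q(1+\theta D)/(1+\theta E_QD)$. Since $z-z^2/2\le\log(1+z)\le z$ for $z\ge0$,
$$E_P\log(M^\circ/Q)\ge\theta(E_PD-E_QD)-\theta^2/2\ge\theta^2/2 .$$
The next-letter probabilities of $M^\circ$ are proportional to $Q(\sigma\mid u)V(u\sigma)$.

We may regard the estimates $\hat V$ as drawn in advance for all of the at most $2a^\ell$ prefixes. By Hoeffding's inequality and a union bound, polynomially many continuations per prefix make them all accurate to within $\xi=\theta^2/(16\ell)$. As $V,\hat V\ge1$, this gives
$$M(\sigma\mid u)\ge e^{-2\xi}M^\circ(\sigma\mid u).$$
Passing from $M^\circ$ to $M$ thus costs at most $\theta^2/8$ in log loss, and Distil costs at most another $\theta^2/8$.

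Each round consequently reduces $KL(P\|Q)$ by at least $\theta^2/4=\epsilon^2/16$. The divergence starts at no more than $\ell\log a$ and is never negative. There are therefore at most $1+16\ell\epsilon^{-2}\log a$ rounds, and we impose this limit on the algorithm. Dividing $\delta$ among the rounds, and among the three sources of failure in each, gives the stated confidence.

### 5.3 Polynomial complexity

All the parameters, and the number of terms of $r$, are polynomially bounded. Features are defined in terms of earlier features, so we must check that evaluating them does not cause a branching recursion. We claim that each new feature of a string is computable in polynomial time from the *earlier features of that same string*, the stored models, and at most $\ell$ calls to $M$.

- The functions $g_u$ and $g_u^\sigma$, for a fixed $u$, are explicit functions of the earlier prefix features and the last letter of their argument.
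- The functions $I$, $I_u$ and $T_{u_j}$ are explicit functions of the earlier suffix features and the first letter of their argument.
- To evaluate $c_j(u')$ we run the stored procedure of Lemma 1 on $u'$ and on $u_1,\dots,u_j$. This requires no new features.
- To evaluate $F_u(s)$ or $R_u(s)$ we run the stored procedure along the single string $us$. This gives the numbers $p$ and the linear forms $q,y$ at every position. The backward recursion evaluates these forms only on suffixes of $s$, and calls $M$ once per position.

All features of a string can therefore be computed in order of creation, in polynomial time. Features and sample averages are rounded, so the rational numbers involved have polynomial length.

Each $Q_r$ consists of the coefficients of $r$ and a table of sample strings with their features. It makes no calls to $M$, and its size bound is independent of $M$. The mixture is again an explicit model, since its next-letter probabilities are ratios of averaged prefix probabilities. LearnPFA uses the same parameters for Distil in every round, so its hypotheses do not grow from round to round. This completes the proofs of both theorems. ∎

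### 5.4 Consequences

*Proof of Corollary 1.* Suppose that $\mathcal C$ has a tester using $h$ samples. We construct a critic by the usual hybrid argument. Given $Q$, choose $i\in\{1,\dots,h\}$ uniformly. Fix the tester's coins, $i-1$ fresh samples from $P$, and $h-i$ samples from $Q$. Let $D(x)$ indicate rejection when $x$ is inserted in position $i$.

If $Q$ is more than $\epsilon$ from $P$, telescoping shows that $E_PD-E_QD$ has mean at least $1/(3h)$. It is at most one, so it is at least $1/(6h)$ with probability at least $1/(6h)$. The critic returns enough independent copies that, with probability $19/20$, it includes such a test in every round in which $Q$ is far from $P$.

Apply Theorem 1 with $\alpha=0$, accuracy $1/(7h)$ and $\delta=1/20$. With probability at least $9/10$ the output is within $\epsilon$ of $P$. Since $h$ does not depend on $Q$, the total time is polynomial.

Conversely, given a learner and a model $Q$, run the learner with accuracy $\epsilon/4$, enforcing its time bound. Accept if it fails to return a model, and otherwise call its output $Q'$. Let $X=\{x:Q'(x)>Q(x)\}$. Using fresh samples, estimate to within $\epsilon/8$ the probability of $X$ under the data minus $Q(X)$. Reject if the estimate exceeds $\epsilon/4$.

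The difference is zero if the data come from $Q$. If they come from a member of $\mathcal C$ more than $\epsilon$ from $Q$, and the learner succeeds, then $Q'(X)-Q(X)>3\epsilon/4$ and the difference exceeds $\epsilon/2$. ∎

*Proof of Corollary 2.* Let $h=\lceil\log_2(4a^\ell/\epsilon)\rceil$. Given a model $Q$, put
$$H_j=\{x:2^{-j-1}<Q(x)\le2^{-j}\},\qquad 0\le j<h.$$
The remaining strings have $Q$-mass at most $\epsilon/4$. By sampling from $Q$, select every level of mass at least $\epsilon/(4h)$ and no level of mass below $\epsilon/(8h)$. The union $H$ of the selected levels has $Q(H)\ge1-\epsilon/2$. Submit $H$ to the critic, obtain $B$, and return the indicators of $H$ and $B$ as tests.

Apply Theorem 1 to this procedure, with $\alpha=0$ and accuracy $\epsilon'=\epsilon^2/(16h)$, reserving half of $\delta$ for the selections. For the final model, $P(H)\ge1-\epsilon$ and $Q(B)\le\epsilon'$. Each selected level satisfies
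$$|B\cap H_j|\le2^{j+1}\epsilon'=\epsilon\cdot2^j\frac{\epsilon}{8h}\le\epsilon|H_j| .$$
Summing over the levels completes the proof. ∎

## 6 Discussion

The two limitations noted by Clark and Thollard are absent from these bounds. The parameter $n$ counts nondeterministic states, and distinguishability does not appear. Corollary 1 shows that efficient learning of a class of automata can fail only when wrong hypotheses cannot be efficiently exposed. It extends to every such class the kind of reduction from learning to distinguishing that is familiar for noisy parity (Blum et al., 1993).

The term $\alpha$ in Theorem 1 cannot be lowered for hypotheses of polynomial size. Let $P$ be uniform on $\{0,1\}^\ell$, and let $S'$ be uniform on a list of $2^{\ell/2}$ independent random strings. Call $x$ heavy for $Q$ if $Q(x)>2^{-2\ell/3}$. At most a fraction $2^{-\ell/3}$ of all strings are heavy. By Hoeffding's inequality and a union bound over descriptions of polynomial length, with high probability only a fraction $o(1)$ of the list is heavy for any such $Q$. The rest of the list has $Q$-mass at most $2^{-\ell/6}$ and $S$-mass at least $\alpha-o(1)$, and a critic can return its indicator. Taking $\alpha=1$ shows that no such theorem holds for arbitrary sources.

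There are three limitations. First, the criterion is different from that of Clark and Thollard: we do not guarantee a subset of the target language. That guarantee is impossible in this generality. The uniform distribution on $\{0,1\}^\ell\setminus\{x_0\}$ is generated by a PDFA with $O(\ell)$ states. Polynomially many samples reveal almost nothing about a random $x_0$, so a hypothesis covering most strings will usually include it.

Secondly, the critic is chosen before the learner runs, and the learner pays for calling it. We do not claim that a single hypothesis defeats all efficient critics.

Thirdly, the hypothesis is not an automaton, and the polynomials have very high degree. We have not tried to make the algorithm practical.

The proof uses the fact that little information crosses any cut. Context-free sources do not have this property, and we leave open whether they too can be learned in polynomial time against any given critic.

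## Appendix

**Proof of Lemma 1.**

Suppose first that we can make *queries*. A query returns, to any prescribed inverse polynomial accuracy, the expectation under $S$ of a polynomially bounded function of a string and its features. If $r_t=\sum_jb_j\,g_j\otimes f_j$, then
$$r_t^*g=\sum_jb_jE[gg_j]f_j,\qquad r_tf=\sum_jb_jE[ff_j]g_j .$$
Queries therefore give linear forms in the features that are within $\tau$ of these functions everywhere. This provides (a). For (b), estimate $E(q_u)_+$ to within $\gamma/2$ and add $3\gamma/2$. Condition (d) takes one more query.

For (c) we use the method of Frank and Wolfe (1956). Fix $u$, write $v=v_u$, and define
$$\psi(y,v)=\int_v^y\Big(1-\frac{v}{\max(z,\beta v)}\Big)dz,\qquad \mathcal E(g)=E\,\psi(r_t^*g,v).$$
Then $\psi\ge0$ and $\psi(0,v)=v\log(1/\beta)$, so $\mathcal E\ge0$ and $\mathcal E(0)\le2/\beta$. Since $v\ge\gamma$, the derivative of $\psi$ in $y$ is Lipschitz with constant $\kappa=1/(\beta^2\gamma)$.

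Start with $g=0$ and repeat the following steps.

1. Compute $y$ within $\tau$ of $r_t^*g$, put $T=1-v/\max(y,\beta v)$, and compute $z$ within $\tau$ of $r_tT$.
2. Estimate $J=E[yT]+K\,E|r_tT|$ to within $\gamma/4$. If the estimate is at most $3\gamma/4$, return $g_u=g$ and $y_u=y$.
3. Otherwise put $g'=-K\operatorname{sign}z$, and replace $g$ by $g+\omega(g'-g)$, where $\omega=\gamma/(16\kappa K^2\Lambda^2)$.

We always have $|g|\le K$, and (2) holds on stopping. If we do not stop, then $J\ge\gamma/2$. In that case we use the three bounds
$$E[T\,r_t^*g']\le-K\,E|r_tT|+2K\tau,\qquad E[T\,r_t^*g]\ge E[Ty]-\tau/\beta,\qquad |r_t^*(g'-g)|\le2K\Lambda .$$
The function $T$ is within $\kappa\tau$ of the derivative of $\psi$ at $r_t^*g$. So the derivative of $\mathcal E$ in the direction $g'-g$ is at most
$$-J+\tau(2K+1/\beta+2K\Lambda\kappa)\le-\gamma/4 .$$
The step therefore reduces $\mathcal E$ by at least
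$$\omega\gamma/4-2\kappa\omega^2K^2\Lambda^2=\omega\gamma/8 .$$
Hence there are at most $16/(\beta\omega\gamma)$ steps, and we impose this limit. The result has the stated form, and all the queried functions are polynomially bounded.

It remains to implement the queries. For each cut, and each position in the sequence of queries made at that cut, store an independent batch of samples with their features. Store one further batch for (d). Answer each query by the rounded average over its own batch.

For a fixed prefix, the function being queried is determined by earlier batches, and so is independent of the current one. The same holds for a fixed pair of prefixes in (d). There are at most $2a^\ell$ prefixes. By Hoeffding's inequality and a union bound over prefixes, pairs and queries, batches of polynomial size make every answer accurate with probability at least $1-\delta'$. ∎

**Proof of Lemma 2.**

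Let $B=\beta T$, with rows $B_u=\beta T_u$. Each row has norm at most one as a function of the suffix, and $\|B\|_{op}\le1$. The maps
$$\Pi_jf=f-E[fB_{u_j}]\,B_{u_j}$$
are therefore contractions. They are the least-mean-squares updates of Widrow and Hoff (1960). They are independent, and each has expectation $\mathrm{Id}-B^*B$.

Fix $u$ and let $e_j=B_u-\sum_{i\le j}c_i(u)B_{u_i}$. We show by induction that
$$|c_j(u)|\le2,\qquad \|e_j-\Pi_j\cdots\Pi_1B_u\|\le2jm\tau .$$
By (d) and the bounds on the earlier coefficients, $c_j(u)$ is within $(2j-1)\tau\le2m\tau$ of $E[e_{j-1}B_{u_j}]$. Thus $\|e_j-\Pi_je_{j-1}\|\le2m\tau$, and the second claim follows because $\Pi_j$ is a contraction. Also $\|e_{j-1}\|\le1+2(j-1)m\tau$, so $|c_j(u)|\le1+2m^2\tau\le2$.

The row of $B-\beta\Theta_t$ at $u$ is $e_m$. Taking expectations over $u_1,\dots,u_m$ gives
$$\big\|B-\beta\,\mathbb E\Theta_t-B(\mathrm{Id}-B^*B)^m\big\|\le2m^2\tau .$$
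Each singular value of $B(\mathrm{Id}-B^*B)^m$ has the form $z(1-z^2)^m$ with $0\le z\le1$, and so is at most $m^{-1/2}$. Consequently
$$\|T-\mathbb E\Theta_t\|_{op}\le\frac{m^{-1/2}+2m^2\tau}{\beta}\le\frac{2\gamma}{d},$$
by the choice of $m$ and $\tau$. ∎
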